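# The dimension of the set of right-hand sides where FJ conditions fail on a derivable constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Fréchet differentiable programs with $m$ inequality constraints and a geometrically derivable constraint set, for instance a finite union of closed convex sets. The Fritz John (FJ) conditions written with the polar of the whole contingent cone may fail at a local solution. For one active constraint, Flores-Bazán and Mastroeni characterized their validity by a hidden convexity property. We measure the set of right-hand sides for which these conditions fail at some local solution. For $m=1$ it is countable. In general, its largest possible Hausdorff dimension equals the growth exponent $\gamma_m$ of an extremal problem on integer arrays, and we prove
$$m-\frac1m\le\gamma_m\le m-\frac{10^{-6}}{m(m+1)},\qquad \gamma_2>\frac32 .$$
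The upper bound does not depend on the number of variables. For $m\ge2$ and every finite $k$, the dimension $\gamma_m$ is attained with $C^k$ data on a complementarity set in sufficiently many variables. It is approached with quadratic data on a union of $m+1$ closed convex sets. The exact value of $\gamma_m$ for $m\geq 2$ remains open.

**Keywords:** FJ conditions, hidden convexity, contingent cone, complementarity constraints, Hausdorff dimension, entropy.

**AMS subject classification:** 90C26, 90C46, 90C31, 28A78.

## 1 Introduction

A multiplier rule under a geometric constraint becomes more informative as the cone of admissible normals becomes smaller. The polar of the contingent cone is the smallest natural choice, but the resulting rule need not hold when the contingent cone is nonconvex. We ask how often it fails.

Let $X\subseteq\mathbb R^n$, and let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be Fréchet differentiable. For $u\in\mathbb R^m$ consider
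$$\min\{f(x):\ g_i(x)\le u_i,\ i=1,\dots,m,\ x\in X\}. \tag{$P_u$}$$
Let $\bar x$ be feasible, with active index set $I$, and let $T(X;\bar x)$ be the contingent cone. We say that the *FJ conditions* hold at $\bar x$ if
$$\lambda_0\nabla f(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)\in[T(X;\bar x)]^* \tag{1.1}$$
for some nonnegative multipliers, not all zero. The *exceptional set* is
$$\mathcal E\doteq\{u\in\mathbb R^m:\ (P_u)\text{ has a local solution at which the FJ conditions fail}\}.$$

Flores-Bazán and Mastroeni [8] studied (1.1) through the linear map $F$ whose rows are the gradients of $f$ and of the active constraints. At a local solution with one active constraint, the FJ conditions hold if and only if $F(T(X;\bar x))+\mathbb R^2_+$ is convex [8, Theorem 5.1]. With several constraints, convexity of the corresponding image set and an asymptotic condition together yield the Karush–Kuhn–Tucker (KKT) conditions [8, Theorem 4.3]. The size of $\mathcal E$ measures how far the convexity hypothesis can be dispensed with.

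Perturbation of the right-hand side is a classical device. Clarke [3] used it to obtain calmness almost everywhere. Spingarn and Rockafellar [15], and Scholtes and Stöhr [14] for complementarity constraints, derived generic constraint qualifications from Sard's theorem. The dimension estimates available by that route [11] give nothing when $n$ is large compared with the order of smoothness. For semialgebraic problems, exceptional parameter sets have codimension at least one [1, 5]. Exceptional sets for directional derivatives of Lipschitz functions are small in the sense of porosity [12], but a $\sigma$-porous set may have full dimension. We know of no earlier bound for $\dim\mathcal E$ below $m$ for merely differentiable data.

Suppose that $X$ is geometrically derivable. We show that $\mathcal E$ is countable for $m=1$, and that in general $\dim\mathcal E\le\gamma_m$, where $\gamma_m$ is a combinatorial exponent (Theorem 3.2). This bound is attained (Theorem 4.2). The single-constraint and semialgebraic cases suggest the value $m-1$, but in fact
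$$m-\frac1m\le\gamma_m\le m-\frac{10^{-6}}{m(m+1)}$$
(Proposition 5.1 and Theorem 5.3). The left inequality is strict for $m=2$ (Theorem 6.2). For $m\ge 2$, dimensions arbitrarily close to $\gamma_m$ occur at unique global solutions that admit an exact penalty, so that convexity is the only missing hypothesis of [8, Theorem 4.3].

Our arrays resemble the monotonic matrices of Stein and Szabó [17] and the sequences studied by Gowers and Long [9], although the monotonicity requirements differ. Section 6 borrows from [9] the use of weights and powers, and a five-point pattern. The Gaussian conditioning in Section 5 follows the idea of stochastic localization [6].

Section 2 introduces the arrays. Section 3 bounds $\mathcal E$, and Section 4 constructs problems attaining the bound. Section 5 estimates $\gamma_m$, Section 6 treats two constraints, and Section 7 states what remains open.

## 2 Definitions and auxiliary results

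We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm or the cardinality, and $\mathbf 1=(1,\dots,1)$. Coordinates in $\mathbb R^{m+1}$ are indexed by $0,\dots,m$, and $\max\Delta$ is the largest coordinate of $\Delta$. The polar of $P$ is $P^*\doteq\{\xi:\langle\xi,p\rangle\ge0\ \forall p\in P\}$. Hausdorff dimension is denoted by $\dim$; its elementary properties can be found in [7].

**Definition 2.1.** The cone $T(X;\bar x)$ consists of the limits of $(x_k-\bar x)/s_k$ with $x_k\in X$ and $s_k\downarrow0$. The set $X$ is *geometrically derivable* [13] if, for all $\bar x\in X$ and $v\in T(X;\bar x)$, there are points $x(s)\in X$ with $x(s)=\bar x+sv+o(s)$ as $s\downarrow0$.

Finite unions of closed convex sets and semialgebraic sets have this property. We need the following case of [8, Theorem 3.1]. The closure of the convex hull is omitted because the inequalities are strict.

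**Theorem 2.2.** ([8]) *The FJ conditions fail at $\bar x$ if and only if some $v\in\operatorname{co}T(X;\bar x)$ satisfies $\nabla f(\bar x)^\top v<0$ and $\nabla g_i(\bar x)^\top v<0$ for all $i\in I$.*

Let $w_1,\dots,w_m$ be the standard basis of $\mathbb R^m$, and let $w_0\doteq-\mathbf 1$. Up to a factor, the only linear relation among these vectors is $w_0+\dots+w_m=0$. An *$i$-line* is a line parallel to $w_i$.

**Definition 2.3.** An *ascending array of order $q$* is a pair $(A,V)$, with $A\subseteq\{0,\dots,q-1\}^m$ and $V:A\to\{0,\dots,q-1\}$, such that for $i=0,\dots,m$,
$$a\in A,\quad a+sw_i\in A,\quad s>0\ \Longrightarrow\ V(a+sw_i)>V(a).$$
The largest possible value of $|A|$ is denoted by $N_m(q)$.

Clearly $N_1(q)=1$. For $m=2$, an ascending array is a partially filled matrix whose entries increase along rows and columns but decrease along diagonals.

**Lemma 2.4.** *Let $(A,V)$ be an ascending array of order $q$. Assign to the point $\sum_{j<d}(2q)^ja_j$, with digits $a_j\in A$, the value $\sum_{j<d}(2q)^jV(a_j)$. This gives an ascending array $A^{(d)}$ of order $(2q)^d$ with $|A|^d$ points. Two of its points share an $i$-line exactly when all their corresponding digits do. Consequently,*
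$$\gamma_m\doteq\lim_{q\to\infty}\frac{\log N_m(q)}{\log q}=\sup_q\frac{\log N_m(q)}{\log(2q)} . \tag{2.1}$$

*Proof.* An $i$-line is specified by $m-1$ coordinates, or by $m-1$ differences of coordinates. Each of these quantities varies by less than $2q$ on $A$. Uniqueness of expansions in base $2q$ gives the number of points and the assertion about lines.

For two points on an $i$-line, the highest differing digit determines both the sign of the displacement and the sign of the difference of values. These signs agree. Hence $N_m((2q)^d)\ge N_m(q)^d$, and (2.1) follows because $N_m$ is nondecreasing. $\square$

## 3 An upper bound for the exceptional set

For a Lipschitz function $h:\mathbb R^m\to\mathbb R$, put
$$h^+(z;d)\doteq\limsup_{s\downarrow0}\frac{h(z+sd)-h(z)}s .$$
Let $S(h)$ be the set of points $z$ for which there are finitely many vectors $d_l$ with $\sum_l d_l=0$ and $\sum_lh^+(z;d_l)<0$.

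**Proposition 3.1.** *We have $\dim S(h)\le\gamma_m$. If $m=1$, then $S(h)$ is countable.*

*Proof.* Let $z\in S(h)$. The set $\{(d,r):h^+(z;d)<r\}$ is open and invariant under positive scalings, and $(0,-1)$ is a finite sum of its elements. By Carathéodory's theorem for cones, after splitting a term if necessary, we may use exactly $m+1$ terms $(d_l,r_l)$, $l=0,\dots,m$. By openness we may take them rational, with $d_1,\dots,d_m$ linearly independent.

There are countably many such rational families, so we fix one and consider the points $z$ that admit it. Let $P$ be the linear isomorphism with $Pw_l=d_l$. Let $\ell$ be the linear form with $\ell(w_l)=r_l+1/(m+1)$, which exists because these numbers sum to zero. Replace $h$ by $(m+1)(h\circ P-\ell)$. After another countable decomposition, it suffices to consider a set $S$ and a number $\rho>0$ with $\operatorname{diam}S<\rho/2$ and
$$h(z+sw_i)\le h(z)-s\qquad(z\in S,\ 0\le s\le\rho,\ 0\le i\le m). \tag{3.1}$$

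Let $L$ be a Lipschitz constant of $h$, fix an integer $M\ge L+1$, and let $0<\varepsilon<\rho/2$. Divide the cubes of the $\varepsilon$-grid into $M^m$ classes, the cubes of one class having corners $\varepsilon(Ma+a_0)$, $a\in\mathbb Z^m$. Fix a class, and choose $z_a\in S$ in each of its cubes that meets $S$.

If $a'=a+sw_i$ with $s\ge1$, then $\|z_{a'}-z_a-\varepsilon Msw_i\|\le\varepsilon$. Thus $\varepsilon Ms\le\rho$, and (3.1) gives
$$h(z_{a'})\le h(z_a)-\varepsilon Ms+L\varepsilon\le h(z_a)-\varepsilon .$$
After translations, $V(a)\doteq\lfloor-h(z_a)/\varepsilon\rfloor$ is therefore an ascending array of order $\lceil C/\varepsilon\rceil$, with $C$ independent of $\varepsilon$. So $S$ meets at most $M^mN_m(\lceil C/\varepsilon\rceil)$ cubes. This proves $\dim S\le\gamma_m$, and for $m=1$ it shows that $S$ is finite. $\square$

**Theorem 3.2.** *Let $X$ be geometrically derivable and let $f,g_1,\dots,g_m$ be Fréchet differentiable. Then $\dim\mathcal E\le\gamma_m$. If $m=1$, then $\mathcal E$ is countable.*

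*Proof.* Let $\bar x$ be a local solution of $(P_u)$ at which the FJ conditions fail. Choose an open ball $B\ni\bar x$, with rational centre and radius, on which $\bar x$ is optimal. Define
$$h_B(z)\doteq\inf_{x\in X\cap B}\max\{f(x),\,g_1(x)-z_1,\dots,g_m(x)-z_m\}.$$
At $\bar z\doteq u-f(\bar x)\mathbf 1$, optimality gives $h_B(\bar z)=f(\bar x)$. Hence $h_B$ is finite and $1$-Lipschitz, and $u=\bar z+h_B(\bar z)\mathbf 1$. There are countably many balls $B$, and Lipschitz maps do not increase dimension. By Proposition 3.1 it suffices to show that $\bar z\in S(h_B)$.

All gradients below are taken at $\bar x$. Derivability yields, for $v\in T(X;\bar x)$ and $d\in\mathbb R^m$,
$$h_B^+(\bar z;d)\le\max\Big\{\nabla f^\top v,\ \max_{i\in I}(\nabla g_i^\top v-d_i)\Big\}. \tag{3.2}$$
By Theorem 2.2, there are finitely many $v_l\in T(X;\bar x)$ whose average $\bar v$ satisfies
$$\alpha\doteq\max\{\nabla f^\top\bar v,\ \max_{i\in I}\nabla g_i^\top\bar v\}<0.$$
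Let $d_l$ have coordinates $(\nabla g_i-\nabla f)^\top(v_l-\bar v)$, $i=1,\dots,m$. Then $\sum_ld_l=0$, and (3.2) gives $h_B^+(\bar z;d_l)\le\alpha+\nabla f^\top(v_l-\bar v)$. The sum of these bounds is negative. $\square$

Combining this with [8, Theorem 5.1] gives the following.

**Corollary 3.3.** *Under the same assumptions, let $m=1$. For all but countably many $u$, the set $F(T(X;\bar x))+\mathbb R^2_+$ is convex at every local solution $\bar x$ of $(P_u)$ at which the constraint is active.*

Derivability cannot be replaced by closedness.

**Example 3.4.** Let $D$ be the set of sums $\sum_{j\ge1}\epsilon_j4^{-j}$, where $\epsilon_j\in\{0,1,2,3\}$ and $\epsilon_j=0$ whenever $j$ is a square. Then $\dim D=1$. Take
$$X=\{x\in\mathbb R^2:x_2\ge-\operatorname{dist}(x_1,D)\},\qquad f(x)=x_2-2x_1,\qquad g_1(x)=x_1 .$$
For $u\in D$, the point $\bar x=(u,0)$ solves $(P_u)$. If $j$ is a square, then $\operatorname{dist}(u\pm2\cdot4^{-j},D)\ge4^{-j}$. Hence $T(X;\bar x)$ contains $(\pm2,-1)$ and $(0,1)$, and its polar is $\{0\}$. The two gradients are linearly independent, so $D\subseteq\mathcal E$.

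## 4 Problems attaining the bound

We first build the image of the problem in $\mathbb R^{m+1}$.

**Lemma 4.1.** *Let $(A,V)$ be a nonempty ascending array of order $q$, and put $Q=4q$ and $\Omega=A^{\mathbb N}$. There are a continuous injection $\theta:\Omega\to\mathbb R^{m+1}$, vectors $c_0,\dots,c_m\in\mathbb R^{m+1}$ and a constant $C>0$ such that:*

*(a) every coordinate of $c_0+\dots+c_m$ is negative;*

*(b) every vector $\Delta=\theta(\omega)+sc_i-\theta(\omega')$ with $s\ge0$ satisfies $\|\Delta\|+s\le C\max\Delta$;*

*(c) $\|\theta(\omega)-\theta(\omega')\|\le CQ^{-j}$ if $\omega$ and $\omega'$ first differ at the index $j$;*

*(d) the vectors $u(\omega)\doteq(\theta_1(\omega),\dots,\theta_m(\omega))$ form a compact set of dimension $\log|A|/\log Q$.*

*Proof.* Put $z(\omega)=\sum_{j\ge1}Q^{-j}\omega_j$ and $r(\omega)=-\sum_{j\ge1}Q^{-j}V(\omega_j)$. Write $z,r$ and $z',r'$ for the values at $\omega$ and $\omega'$, and let $e=\|z'-z-sw_i\|$. We claim that
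$$r'-r+\frac sQ\le17q\,e\qquad(s\ge0). \tag{4.1}$$

If $\omega=\omega'$, then $e=s$ and this is clear. Otherwise, let the first difference occur at the index $j$, with digits $a\ne a'$. As (4.1) is homogeneous, we may multiply $z'-z$, $r'-r$ and $s$ by $Q^j$. Then $z'-z$ is within $1/4$ of $a'-a$, and $r'-r$ is within $1/4$ of $V(a)-V(a')$. In particular, $r'-r\le q$ and $s\le q+e$.

If $e\ge1/8$, the left side of (4.1) is at most $2q+e\le17qe$. If $e<1/8$, then $\|a'-a-sw_i\|<3/8$, so the nonzero integer vector $a'-a$ is a positive multiple of $w_i$. Hence $r'-r\le-3/4$, while $s/Q<1/2$. This proves (4.1).

Define $\iota z\doteq(-\sum_lz_l,z_1,\dots,z_m)$. The coordinates of $\iota z$ sum to zero, so $\max\iota z\ge\|z\|/m$. With $\mu=1/(34mq)$, set
$$\theta(\omega)=\iota z(\omega)+\mu r(\omega)\mathbf 1,\qquad c_i=\iota w_i-\frac\mu{2Q}\mathbf 1 .$$
Properties (a) and (c) are immediate. By (4.1),
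$$\max\Delta\ge\frac em+\mu\Big(r-r'-\frac s{2Q}\Big)\ge\frac e{2m}+\frac{\mu s}{2Q}. \tag{4.2}$$
The case $s=0$ of (4.1) gives $|r-r'|\le17q\|z-z'\|$. Since $\|z-z'\|\le e+s$, we get $\|\Delta\|=O(e+s)$, and (b) follows.

Let $\omega\neq\omega'$. By (4.2) with $s=0$, each of the vectors $\pm(\theta(\omega)-\theta(\omega'))$ has a coordinate at least $\|z-z'\|/(2m)>0$. These two coordinates have different indices, so one index is nonzero. Thus $\theta$ is injective and $z(\omega)\mapsto u(\omega)$ is bi-Lipschitz. Finally, $z(\Omega)$ is the disjoint union of $|A|$ copies of itself scaled by $1/Q$, which gives (d). $\square$

We use the complementarity set
$$\Gamma\doteq\{s\in\mathbb R^{m+1}_+:\ s_is_j=0\text{ for }i\ne j\},$$
which is the union of the nonnegative coordinate half-axes.

**Theorem 4.2.** *Let $m\ge2$, let $k\ge1$ be an integer, and let $\gamma<\gamma_m$. There are problems of each of the following two types:*

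*(i) $X=\mathbb R^{km+1}\times\Gamma$, with $f,g_i$ of class $C^k$;*

*(ii) $X=X_0\times\Gamma$, with $X_0$ compact and convex and $f,g_i$ quadratic polynomials;*

*each having a compact set $U\subseteq\mathbb R^m$ with $\dim U>\gamma$ and the following properties. For every $u\in U$, problem $(P_u)$ has a unique global solution $\bar x$, all constraints are active at $\bar x$, and the FJ conditions fail there. Moreover, for a constant $C$,*
$$f(x)+C\max\{0,\,g_1(x)-u_1,\dots,g_m(x)-u_m\}\ge f(\bar x)\qquad\forall x\in X. \tag{4.3}$$
*There is also a problem of type (i) with $\dim\mathcal E=\gamma_m$.*

*Proof.* In case (ii) take $k=2$. Put $N=km+1$. Choose $q$ so large that a maximal array of order $q$ satisfies $\log|A|/\log Q>\gamma$, and that $b\doteq\lceil q^{m/N}\rceil$ satisfies $(3b)^k<Q$. Apply Lemma 4.1.

Choose an injection $\pi:A\to\{0,\dots,b-1\}^N$ and put $y(\omega)=\sum_j(3b)^{-j}\pi(\omega_j)$. If $\omega$ and $\omega'$ first differ at $j$, then $|y(\omega)-y(\omega')|\ge\frac23(3b)^{-j}$. By (c),
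$$\|\theta(\omega)-\theta(\omega')\|\le C_1|y(\omega)-y(\omega')|^\kappa,\qquad\kappa\doteq\frac{\log Q}{\log(3b)}>k. \tag{4.4}$$

In each case we construct a closed convex set $X_0$, marked points $p(\omega)\in X_0$, and a map $\Theta_0$ into $\mathbb R^{m+1}$ with this property:

$(*)$ $\Theta_0(p(\omega))=\theta(\omega)$ for all $\omega$, and for every unmarked $p\in X_0$ there is $\omega$ such that $\Theta_0(p)>\theta(\omega)$ in every coordinate.

*Case (i).* Let $X_0=\mathbb R^N$, $p(\omega)=y(\omega)$ and $Y=y(\Omega)$. By (4.4), the values $\theta(\omega)$, with zero derivatives of orders $1,\dots,k$, satisfy the compatibility conditions of Whitney's theorem [18]. It provides a $C^k$ extension $\tilde\theta$. For $y\notin Y$, Whitney's formula writes $\tilde\theta(y)$ as a convex combination of values prescribed at points within $O(\operatorname{dist}(y,Y))$ of $y$. Hence
$$\|\tilde\theta(y)-\theta(\omega)\|=O(\operatorname{dist}(y,Y)^\kappa)$$
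when $y(\omega)$ is a point of $Y$ nearest to $y$.

Let $\varrho$ be the regularized distance to $Y$ [16, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,Y)$, is smooth off $Y$, and its derivatives of order $j$ are $O(\varrho^{1-j})$. Since $\kappa>k$, the function $\varrho^\kappa$ is of class $C^k$. So $\Theta_0=\tilde\theta+C_2\varrho^\kappa\mathbf 1$ satisfies $(*)$ for large $C_2$.

*Case (ii).* After enlarging $C_1$, inequality (4.4) holds with exponent $2$. Let $p(\omega)=(\theta(\omega),y(\omega),|y(\omega)|^2)$, let $X_0$ be the convex hull of these points, and put
$$\Theta_0(\vartheta,y,t)=\vartheta+(2C_1+1)(t-|y|^2)\mathbf 1 .$$
For a convex combination $(\vartheta,y,t)=\sum_l\alpha_lp(\omega^l)$ we have
$$2(t-|y|^2)=\sum_{l,l'}\alpha_l\alpha_{l'}|y(\omega^l)-y(\omega^{l'})|^2 ,$$
which is positive at unmarked points. For some $l'$ we have $\sum_l\alpha_l|y(\omega^l)-y(\omega^{l'})|^2\le2(t-|y|^2)$. Then $\|\vartheta-\theta(\omega^{l'})\|\le2C_1(t-|y|^2)$, which proves $(*)$.

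In both cases let $X=X_0\times\Gamma$ and
$$\Theta(p,s)=(f,g_1,\dots,g_m)(p,s)\doteq\Theta_0(p)+\sum_{i=0}^ms_ic_i .$$
Let $U=u(\Omega)$, and fix $u=u(\omega')$ and $\bar x=(p(\omega'),0)$. All constraints are active at $\bar x$.

For $x=(p,s)\in X$, property $(*)$ gives $\Theta(x)-\Theta(\bar x)\ge\Delta$ for a vector $\Delta$ as in (b), with strict inequality if $p$ is unmarked. By (b) and the injectivity of $\theta$, we have $\max(\Theta(x)-\Theta(\bar x))>0$ whenever $x\ne\bar x$. Thus $\bar x$ is the unique global solution. Property (b) also gives $\Delta_0+C\max\{0,\Delta_1,\dots,\Delta_m\}\ge0$, and (4.3) follows.

The cone $T(X;\bar x)$ contains $\{0\}\times\Gamma$. A multiplier vector $\lambda\ge0$ satisfying (1.1) therefore has $\langle\lambda,c_i\rangle\ge0$ for all $i$. By (a), this forces $\lambda=0$.

For the last assertion, take a sequence of examples of type (i) with $\gamma\uparrow\gamma_m$. Translate their sets $Y$ into a locally finite family of disjoint open balls, and glue the data with cutoff functions of $y$. The points $\bar x$ remain local solutions violating the FJ conditions. Hence $\dim\mathcal E\ge\gamma_m$, and Theorem 3.2 gives equality. $\square$

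**Remark 4.3.** Inequality (4.3) implies
$$\nabla f(\bar x)^\top v+C\max\{0,\nabla g_1(\bar x)^\top v,\dots,\nabla g_m(\bar x)^\top v\}\ge0\qquad\forall v\in T(X;\bar x).$$
So the problem linearized over $T(X;\bar x)$ has value zero, and the asymptotic condition (4.13) of [8] holds. What fails is the convexity of $F(T(X;\bar x))+\mathbb R^{m+1}_+$, which contains every $c_i$ but not their sum.

## 5 Estimates for the exponent

**Proposition 5.1.** *For every $m\ge1$, we have $\gamma_m\ge m-1/m$.*

*Proof.* For a large integer $P$, choose distinct primes $p_0,\dots,p_m\in[P,2P]$. Consider the points $\sum_lt_lw_l$ with $t_l\in p_l\mathbb Z\cap[0,P^m)$, and give such a point the value $\sum_lt_l$.

Suppose that $\sum_l(t'_l-t_l)w_l=sw_i$. Then there is an integer $c$ with $t_l'-t_l=c$ for all $l\ne i$, and $t_i'-t_i=c+s$. The number $c$ is divisible by $\prod_{l\ne i}p_l\ge P^m$ and satisfies $|c|<P^m$, so $c=0$.

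Taking $s=0$ shows that the points are distinct. In general, the value increases by $s$. After a translation we obtain an ascending array of order $(m+1)P^m$ with at least $(P^{m-1}/2)^{m+1}$ points. $\square$

For the upper bound we use entropy $H$, mutual information $\mathrm I$, relative entropy, and the inequalities of Gibbs and Pinsker [4]. Logarithms are natural. We also use the following identity of Guo, Shamai and Verdú [10]. If $\zeta$ is a random vector with finite second moment and $G$ is an independent standard Gaussian vector, then $O_t=\sqrt t\,\zeta+G$ satisfies
$$\frac d{dt}\mathrm I(\zeta;O_t)=\frac12\,\mathbb E\,\big|\zeta-\mathbb E[\zeta\mid O_t]\big|^2 . \tag{5.1}$$

**Lemma 5.2.** *Let $\xi$ be a real random variable with finitely many values, and let $G$ be an independent standard Gaussian variable. Let $\delta$ be the relative entropy of the law of $\xi+G$ with respect to $\mathcal N(0,2)$. For $\tau\in\mathbb R$, let $\beta$ be the indicator of $\{\xi>\tau\}$. Then*
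$$\mathbb E\min\{1,|\xi-\tau|\}\ge\tfrac17-\sqrt\delta, \tag{5.2}$$
$$\operatorname{Var}\beta\le7\,\mathbb E[\beta\xi]+16\sqrt\delta . \tag{5.3}$$

*Proof.* The probability that $|\xi+G-\tau|\le1$ is at least $0.68-\mathbb E\min\{1,|\xi-\tau|\}$. Every interval of length $2$ has $\mathcal N(0,2)$-measure less than $0.53$. By Pinsker's inequality, the same probability is at most $0.53+\sqrt\delta$. This gives (5.2).

Gibbs' inequality gives $t\,\mathbb E\xi\le\delta+t^2$ for every real $t$, so $|\mathbb E\xi|\le2\sqrt\delta$. If $\beta$ is not constant, then
$$\operatorname{Cov}(\beta,\xi)=\operatorname{Var}\beta\,\big(\mathbb E[\xi\mid\beta=1]-\mathbb E[\xi\mid\beta=0]\big)\ge\operatorname{Var}\beta\cdot\mathbb E|\xi-\tau| .$$
For constant $\beta$, both ends of this chain vanish. Using (5.2) and $\operatorname{Var}\beta\le1/4$, we obtain $\mathbb E[\beta\xi]\ge\frac17\operatorname{Var}\beta-\frac94\sqrt\delta$, which implies (5.3). $\square$

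**Theorem 5.3.** *For every $m\ge1$,*
$$\gamma_m\le m-\frac{10^{-6}}{m(m+1)} .$$

*Proof.* Let $(A,V)$ be a nonempty ascending array of order $q=2^j$. Perturb $V$ slightly, to real values, so that it is injective and still ascending.

In this proof, $\mathbb R^m$ carries the inner product for which $w_0,\dots,w_m$ are unit vectors forming a regular simplex. Thus
$$\sum_{i=0}^m\langle x,w_i\rangle=0,\qquad\sum_{i=0}^m\langle x,w_i\rangle^2=\frac{m+1}m|x|^2 . \tag{5.4}$$
For a random point $Z$ of $A$, let $L_i$ be the $i$-line through $Z$. For $\sigma>0$ define
$$R(Z)=H(Z)-\frac m{m+1}\sum_iH(Z\mid L_i),$$
$$\Phi_\sigma(Z)=R(Z)+\sum_i\Big(\log\sigma+\frac{\operatorname{Var}\langle Z,w_i\rangle}{2\sigma^2}-H(Z\mid L_i)\Big).$$
These are continuous functions of the law of $Z$. Let $\varphi(\sigma)$ be the minimum of $\Phi_\sigma$ over all laws on $A$. We shall prove
$$\varphi(\sigma)\ge\varphi(\sigma/\sqrt2)+\frac{10^{-6}}{m+1}. \tag{5.5}$$

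Fix a minimizer $Z$ of $\Phi_\sigma$. Put $\zeta=(Z-\mathbb EZ)/\sigma$ and $O=\zeta+G$, where $G$ is an independent standard Gaussian vector. Write $\zeta_i=\langle\zeta,w_i\rangle$ and $O^i=\langle O,w_i\rangle$. Let $\delta_i$ be the relative entropy of the conditional law of $O^i$ given $L_i$ with respect to $\mathcal N(0,2)$, and let $d_i=\mathbb E\delta_i$.

Given $L_i$, only the component $O^i$ carries information about $Z$. Computing the relative entropy therefore gives
$$d_i=\tfrac12\log2+\tfrac14(\mathbb E\zeta_i^2-1)-\mathrm I(Z;O\mid L_i). \tag{5.6}$$

*Step 1: conditioning on $O$.* Apply (5.1) with and without conditioning on $L_i$. By (5.4),
$$\sum_i\frac d{dt}\mathrm I(Z;O_t\mid L_i)=\frac12\sum_i\mathbb E\operatorname{Var}(\zeta_i\mid O_t,L_i)\le\frac12\sum_i\mathbb E\operatorname{Var}(\zeta_i\mid O_t)=\frac{m+1}m\,\frac d{dt}\mathrm I(Z;O_t).$$
This is an inequality of Brascamp–Lieb type; compare [2]. Integrating over $0\le t\le1$ shows that the average of $R$ over the conditional laws of $Z$ given $O$ is at most $R(Z)$. Moreover,
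$$\mathbb E\operatorname{Var}(\zeta_i\mid O)\le\mathbb E(\zeta_i-O^i/2)^2=\tfrac14(\mathbb E\zeta_i^2+1).$$
By (5.6), conditioning on $O$ and replacing $\sigma$ by $\sigma/\sqrt2$ lowers the $i$-th summand of $\Phi$ by at least $d_i$ on average. Therefore
$$\varphi(\sigma)\ge\varphi(\sigma/\sqrt2)+\sum_id_i . \tag{5.7}$$

*Step 2: conditioning on a threshold of $V$.* Suppose that $(m+1)\sum_id_i\le10^{-6}$. We shall contradict the minimality of $Z$.

First, $Z$ has no atom of mass at least $9/10$. On the $i$-line through such an atom, (5.2) would give $\sqrt{\delta_i}\ge1/7-1/10$, and hence $d_i>10^{-3}$. Since $V$ is injective, there is thus a threshold $\tau$ such that the indicator $\beta$ of $\{V(Z)>\tau\}$ has mean in $[1/20,19/20]$. In particular, $\operatorname{Var}\beta\ge19/400$.

On each $i$-line, $\beta$ is a nondecreasing function of $\zeta_i$, because the array is ascending. Apply (5.3) on each line, average, and sum over $i$. The terms $\mathbb E[\beta\zeta_i]$ cancel by (5.4), so
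$$\sum_i\mathbb E\operatorname{Var}(\beta\mid L_i)\le16\sum_i\sqrt{d_i}\le16\cdot10^{-3}. \tag{5.8}$$

Let $\beta'$ be obtained by flipping $\beta$ independently with probability $1/4$. If the input of this channel has mean $p$, its mutual information is $\eta(\frac14+\frac p2)-\eta(\frac14)$, where $\eta$ is the binary entropy. This function vanishes at $p=0$ and $p=1$, and its second derivative lies in $[-4/3,-1]$. It therefore lies between $\frac12p(1-p)$ and $\frac23p(1-p)$.

Conditioning does not increase variances on average. Hence conditioning on $\beta'$ lowers $\Phi_\sigma$, on average, by at least
$$\mathrm I(Z;\beta')-2\sum_i\mathrm I(Z;\beta'\mid L_i)\ \ge\ \frac{19}{800}-\frac43\cdot16\cdot10^{-3}>0 .$$
This contradicts minimality. Together with (5.7), it proves (5.5).

*Step 3: the extreme scales.* Any $m$ of the directions form a basis. By the chain rule, the corresponding $m$ entropies $H(Z\mid L_i)$ sum to at most $H(Z)$. Averaging over the omitted direction gives $R\ge0$. Gibbs' inequality on each line gives
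$$H(Z\mid L_i)-\tfrac12\operatorname{Var}\langle Z,w_i\rangle\le\log\sup_{a\in\mathbb R}\sum_{s\in\mathbb Z}e^{-(s-a)^2/2}\le\log4 .$$
Hence $\varphi(1)\ge-(m+1)\log4$.

Now let $Z$ be uniform on $A$, and put $\Lambda=\log(q^m/|A|)$. At most $(2q)^{m-1}$ lines of each direction meet $A$. So $H(Z\mid L_i)\ge\log q-\Lambda-O(1)$, where constants depend only on $m$. At $\sigma=q$ the variance terms are $O(1)$, and therefore
$$\varphi(q)\le\Phi_q(Z)\le2m\Lambda+O(1).$$
Applying (5.5) $2j$ times gives $\Lambda\ge10^{-6}j/(m(m+1))-O(1)$. Since $j\ge\log q$, the theorem follows. $\square$

## 6 The case of two inequality constraints

For $m=2$, the array in Proposition 5.1 is a projected three-dimensional grid. A subset of such a grid that meets $n_i$ lines of direction $w_i$ has at most $\sqrt{n_0n_1n_2}$ points, by the Loomis–Whitney inequality. One might therefore expect $\gamma_2=3/2$. However, ascending arrays can violate the weighted form of that inequality.

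**Example 6.1.** The table lists eight points, their values, and weights for the three lines through each point.

| $V$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| point | $(4,4)$ | $(4,6)$ | $(0,0)$ | $(5,0)$ | $(5,4)$ | $(5,6)$ | $(0,1)$ | $(2,1)$ |
| $0$-line | $2\varepsilon$ | $\varepsilon$ | $2\varepsilon$ | $1$ | $2$ | $1$ | $1$ | $2$ |
| $1$-line | $2$ | $1$ | $1$ | $1$ | $2$ | $1$ | $\varepsilon$ | $\varepsilon$ |
| $2$-line | $2\varepsilon$ | $2\varepsilon$ | $\varepsilon$ | $\sqrt6$ | $\sqrt6$ | $\sqrt6$ | $\varepsilon$ | $\varepsilon$ |

On the lines containing more than one point, the values are met in the following order:

- direction $w_0$: $(0,2)$, $(4,7)$, $(5,6)$;
- direction $w_1$: $(0,4)$, $(1,5)$, $(2,3)$, $(6,7)$;
- direction $w_2$: $(0,1)$, $(2,6)$, $(3,4,5)$.

So this is an ascending array $A$ of order $8$. Let $\Sigma$ be the sum, over the points, of the product of the three weights. Let $W_i$ be the sum of the squared weights of the distinct $i$-lines. Then
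$$\Sigma=6\sqrt6+15\varepsilon^2,\qquad W_0=6+5\varepsilon^2,\qquad W_1=6+\varepsilon^2,\qquad W_2=6+6\varepsilon^2 .$$
Hence $\Sigma^2-W_0W_1W_2=(180\sqrt6-432)\varepsilon^2+O(\varepsilon^4)$. Since $180\sqrt6>440$, we can fix $\varepsilon>0$ with
$$\Sigma>\sqrt{W_0W_1W_2}. \tag{6.1}$$
The five terms of order $\varepsilon^2$ in $\Sigma$ reproduce the pattern from [9].

**Theorem 6.2.** *We have $\gamma_2>3/2$.*

*Proof.* We first remove the weights. Take the power $A^{(d)}$ of Example 6.1, and give each line the product of the weights of its digit lines. This is well defined by Lemma 2.4. Classify the points by the number of occurrences of each digit. There are at most $(d+1)^8$ classes, and on each class the three weights are constants $\alpha_0,\alpha_1,\alpha_2$.

Some class $A'$ satisfies $|A'|\alpha_0\alpha_1\alpha_2\ge\Sigma^d/(d+1)^8$. The number $n_i$ of $i$-lines meeting $A'$ satisfies $n_i\alpha_i^2\le W_i^d$. By (6.1), for large $d$ we obtain an ascending array $(A',V')$, of some order $q'$, with
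$$|A'|>2\cdot80^{3/2}\sqrt{n_0n_1n_2}. \tag{6.2}$$

We next pack translates of $A'$ into a square whose side is comparable to the number of lines used. Let $K$ be a large integer and $M=10n_0n_1n_2K^2$. For $i=0,1,2$ and $1\le j\le n_iK$, choose $t_{i,j}$ independently and uniformly in $\{0,\dots,M-1\}$. To a tuple $(a,j_0,j_1,j_2)$ with $a\in A'$, associate
$$\text{the point }\ a+\sum_it_{i,j_i}w_i\qquad\text{and the value }\ V'(a)+\sum_it_{i,j_i}.$$
The *$i$-label* of the tuple consists of the $i$-line through $a$ and the two indices $j_l$, $l\ne i$. It determines the $i$-line through the associated point.

There are $M/10$ labels for each $i$. Two distinct $i$-labels determine the same line with probability at most $1/M$. Indeed, if their indices agree, the lines differ. Otherwise some variable $t_{l,j}$ occurs in only one of the labels, and at most one of its values makes the lines coincide.

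Discard a tuple if one of its labels determines the same line as another label. Discard it also if $|t_{i,j_i}-t_{i,j}|<q'$ for some $i$ and some $j\ne j_i$. The probability of being discarded is at most
$$\frac3{10}+\frac{2q'K(n_0+n_1+n_2)}M,$$
which is less than $1/2$ for large $K$. Fix an outcome in which at least half of the tuples remain.

The remaining tuples give distinct points, since the three labels determine the tuple. Suppose that two of these points share an $i$-line. Their $i$-labels agree, so $a'=a+sw_i$ with $|s|<q'$. Put $t=t_{i,j_i'}-t_{i,j_i}$. The displacement is $(s+t)w_i$, and the difference of values is $V'(a')-V'(a)+t$. If $j_i=j_i'$, the two signs agree because $A'$ is ascending. Otherwise $|t|\ge q'$, and both signs equal that of $t$.

For $M\ge q'$, a translation therefore gives an ascending array of order $4M$. By (6.2),
$$N_2(4M)\ge\tfrac12|A'|n_0n_1n_2K^3>(8M)^{3/2}.$$
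Formula (2.1) now yields $\gamma_2>3/2$. $\square$

## 7 Concluding remarks

For Fréchet differentiable data on a geometrically derivable set, the hidden convexity of [8] holds at all but countably many right-hand sides when there is a single constraint. With two constraints, the FJ conditions, and hence the KKT conditions, can fail on a set of dimension greater than $3/2$. With $m$ constraints, the smallest possible codimension of the exceptional set lies between $10^{-6}/(m(m+1))$ and $1/m$.

We have not determined $\gamma_m$ for any $m\ge2$, nor the order of $m-\gamma_m$ as $m\to\infty$. By Theorems 3.2 and 4.2, both are questions about the finite numbers $N_m(q)$.
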